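# Perfect Privacy at Linear Cost for Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the release of correlated records when an arbitrary subset $S$ must remain perfectly private and the only permitted operation is erasure. For a Markov chain whose initial state is private, a constant number of erasures is known to suffice on average. We treat arbitrary private sets in Markov random fields with bounded degree and bounded marginals, and prove that perfect privacy composes. If each single record can be hidden at bounded cost, whichever other records are public, then every set $S$ can be hidden with $O(|S|)$ expected erasures, independently of the size of the data. The bound is attained by the sequential redaction mechanism run in a uniformly random order. It is also attained by an exactly private window mechanism that runs in expected polynomial time. For the Ising and hard-core models, this gives linear cost up to the tree uniqueness threshold, beyond which the cost of one record is unbounded. Finally, we show that for a binary secret, window mechanisms are exactly optimal on every graph.

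## I. Introduction

A data owner has one record $X_v$ for each vertex $v$ of a network with $N$ vertices. The users in a set $S$ have opted out of data sharing. The owner wants to publish as many of the other records as possible, unaltered, in such a way that the published data $Y$ satisfy
$$I(X_S;Y)=0. \tag{1}$$

Ye, Liu, Parag and El Rouayheb [1] study this problem when the data form a Markov chain and $S$ is its first state. They show that it is optimal to erase a random initial window, and that the mean length of this window does not grow with $N$. Their motivating application is a social network in which some users opt out, and they name arbitrary sets $S$ and richer correlation models as the wider goal. The natural question is whether the price of perfect privacy remains a constant *per private user*.

The obstacle is that (1) does not decompose over users. On an alphabet of size $q$, one output distribution has to be consistent with all $q^{|S|}$ values of the secret. Different values may disturb different records, and the mechanism must cover all of them. For general distributions this obstacle is real. In Example 1 every single record can be hidden with five erasures, while hiding $k$ records takes at least $2^k/(4k)$.

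In this paper, we show that this cannot happen on a network of bounded degree. No monotonicity, weak-interaction or growth condition is needed. Apart from a lower bound on nonzero marginals, the only hypothesis is that single records can be hidden at bounded cost.

### A. Related Works

The erasure model for a general set $S$ is due to Ye, Cho and El Rouayheb [2]. They introduce the sequential mechanism, which is called Sequential Markov Redaction (SMR) in [1]. They prove that it is private in any processing order and that finding the best order is NP-hard. They also prove that it is optimal for the first state of a Markov chain. Redaction with a positive leakage budget is studied in [3], [4], and noise-based mechanisms for correlated data in [5].

Our hypothesis is equivalent to *coupling independence*, a notion from the sampling literature [6]. It is known to imply rapid mixing [7], deterministic approximate counting [8], zero-freeness [9] and exact local sampling [10]. It asks for a good coupling of two conditional distributions, whereas (1) needs one coupling of $q^{|S|}$ of them. Such simultaneous couplings are classical for monotone systems [11] and for weak interactions [12], [13]. Spinka [14] constructs them under strong spatial mixing on $\mathbb Z^d$, where spheres grow polynomially. To our knowledge, a simultaneous coupling of linear cost was not known under coupling independence.

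We borrow several tools. The averaging over spheres in Lemma 1 and the resulting decay of influence are from [8]. The harmonic sum in Lemma 2 follows [15] and [8]. Breaking a graph into small pieces with a random subset is used in [16]. Lemma 6 combines the correction of approximate samplers in [17] with a series expansion of the kind used in Bernoulli factories [18]. The main new steps are Lemmas 3–5 and the exchange argument for Theorem 3.

### B. Contributions

*Perfect privacy composes.* We prove that the SMR mechanism, run in a uniformly random order, erases $O(|S|)$ records on average for every $S$. It is therefore within a constant factor of the best possible mechanism, although it makes no attempt to choose a good order.

*An efficient window mechanism.* The SMR rule minimizes over exponentially many secrets and uses conditional probabilities that are in general hard to compute exactly. We give a variant that runs in expected polynomial time, still leaks nothing, and erases only connected windows around the private users.

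*Optimality of windows.* For a binary secret on any graph, every private mechanism is dominated, record by record, by a window mechanism. For such secrets this extends the optimality of windows in [1] from paths to all graphs.

## II. Problem Setting

Let $G=(V,E)$ be a graph with $N$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$. We write $d$ for the graph distance and $B_r(v)$ for the closed ball of radius $r$. A sphere of radius $r$ has at most $\Delta^r$ vertices, and a ball has at most $\Delta^{r+1}$. The records take values in an alphabet $\mathcal X$ of size $q\ge2$ and have law
$$\mu(x)\propto\prod_{v\in V}\phi_v(x_v)\prod_{uv\in E}\psi_{uv}(x_u,x_v), \tag{2}$$
with nonnegative factors.

A *pinning* $\sigma$ assigns letters to some of the vertices, and the other vertices are *free*. The law $\mu^\sigma$ of the free records is obtained from (2) by substituting $\sigma$ and dropping the factors that involve no free vertex. Its marginal on a set $A$ is $\mu^\sigma_A$, and $\|\cdot\|$ denotes total variation. We make the two standard assumptions of [8].

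- The field is *permissive*: $\mu^\sigma$ can be normalized for every $\sigma$.
- Every nonzero marginal $\mu^\sigma_v(a)$ is at least $b>0$.

Both hold, with $b$ independent of $N$, when the factors are bounded above and away from zero. They also hold for the hard-core model and for proper colorings with $q>\Delta$.

We use the Markov property in the following form. The marginal $\mu_j^\sigma$ is determined by the component of $j$ among the free vertices and by the letters pinned next to that component.

Let $\tau$ be a pinning that describes the records that are already public, and let $S$ be a nonempty set of free vertices. When $X_S=s$, the remaining records have law $\mu^{\tau\cup s}$. A *redaction mechanism* sees all the records. It outputs $Y_v=*$ for $v\in S$, and $Y_j\in\{X_j,*\}$ at the other free vertices.

The mechanism is *perfectly private* if the law of $Y$ is the same for all $s\in\mathcal X^S$. For positive factors this is exactly (1), conditioned on $\tau$. With hard constraints it is slightly stronger, since it also covers impossible values of $s$.

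The *distortion* is the expected number of erasures. We write $D^*(S\mid\tau)$ for its minimum over perfectly private mechanisms, and $D^*(S)$ when no record is public. The *single-record cost* of the field is
$$C=\max_{\tau,\,v}D^*(\{v\}\mid\tau).$$

A *window* is a set $W\supseteq S$ in which every connected component meets $S$. A *window mechanism* is one whose erased set is always a window. On a path with $S=\{0\}$, windows are the prefixes erased in [1].

## III. Background on Couplings

A perfectly private mechanism gives a coupling $(X^s)_{s\in\mathcal X^S}$ of the laws $\mu^{\tau\cup s}$: draw $Y$, and then draw each $X^s$ from its conditional law given $Y$. These copies agree wherever $Y$ is not erased. Conversely, given a coupling, a mechanism can sample the other copies conditionally on the true one and erase wherever they differ. Hence
$$D^*(S\mid\tau)=|S|+\min_{\text{couplings}}\mathbb E\,\big|\{j:\ X^s_j\text{ is not the same for all }s\}\big|. \tag{3}$$
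In particular, as shown in [2, Theorem 2], every private mechanism satisfies
$$\mathbb P(Y_j=*)\ \ge\ 1-\sum_{a}\min_s\mu_j^{\tau\cup s}(a). \tag{4}$$

Two pinnings $\sigma,\sigma'$ are *adjacent* if they have the same domain and differ at exactly one vertex, called the *source*.

**Definition 1** ([6], [8]). The field is *$C'$-coupling independent* if, for all adjacent $\sigma,\sigma'$, the laws $\mu^\sigma$ and $\mu^{\sigma'}$ have a coupling with expected Hamming distance at most $C'$.

By (3), the field is $C$-coupling independent. In the other direction, gluing $q-1$ pairwise couplings along a common copy gives $C\le1+(q-1)C'$. For a set $S$, the same gluing gives only $D^*(S\mid\tau)\le Cq^{|S|}|S|$. Without some structure, an exponential loss cannot be avoided.

**Example 1.** Let $X_S$ be uniform on $\{0,1\}^k$ and let $\epsilon=1/(4k)$. For each $z\in\{0,1\}^k$ there is one more binary record $X_z$. Given $X_S=s$, these records are independent, and $\mathbb P(X_z=1)=\frac12+\epsilon\mathbf 1\{z=s\}$.

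The joint density with respect to the uniform law lies in $[1-2\epsilon,1+2\epsilon]$. Under any pinning, the free part of $X_S$ is therefore within total variation $4\epsilon$ of uniform. Given $X_S$, at most one other record is biased. So every conditional law can be coupled to the uniform law at expected Hamming distance at most $4\epsilon k+\epsilon\le2$, and (3) gives $C\le5$.

On the other hand, by (4), hiding $X_S$ requires erasing each $X_z$ with probability at least $\epsilon$. Thus $D^*(S)\ge2^k/(4k)$.

In this example each record is sensitive to its own value of the secret. The main task below is to control this effect on graphs of bounded degree.

## IV. Main Results

### A. The random-order SMR mechanism

Erase $S$, and visit the other free vertices in a uniformly random order. On reaching $j$, let $p_s(a)$ be the conditional probability that $X_j=a$, given $X_S=s$ and given the order and the outputs so far. Release $X_j$ with probability
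$$\frac{\min_{s}p_s(X_j)}{p_{X_S}(X_j)}, \tag{5}$$
and erase it otherwise. Apart from the random order, this is the mechanism of [1], [2].

**Theorem 1 (Composition).** *There is a constant $K=K(\Delta,q,b,C)$ such that, for every $\tau$ and $S$, the random-order SMR mechanism is perfectly private and has distortion at most $K|S|$. In particular,*
$$|S|\ \le\ D^*(S\mid\tau)\ \le\ K|S|.$$

For a family of fields with common $\Delta,q,b$, this is a characterization. The ratio $D^*(S\mid\tau)/|S|$ is bounded over all $S$ and $\tau$ if and only if it is bounded over single records. When it is, and a fraction $\alpha$ of the users opt out, the owner loses on average at most a fraction $K\alpha$ of the data, wherever those users are located.

### B. Window mechanisms

**Theorem 2 (Efficient Window Mechanism).** *Fix $\Delta,q,b$, an upper bound on $C$, and rational factors $\phi,\psi$ used at all vertices and edges, with $\psi$ symmetric. Suppose that no record is public. For every $S$ there is a perfectly private window mechanism with distortion at most $K'|S|$, where $K'$ depends only on the fixed parameters. Given $G$, $S$ and any data of positive probability, it runs in expected time polynomial in $N$.*

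**Theorem 3 (Optimality of Windows).** *Suppose that no record is public and that $X_S$ is known to take one of two values, as when $S$ is a single binary record. For every perfectly private mechanism there is a perfectly private window mechanism that erases each record with no greater probability. No bound on $\Delta$, $b$ or $C$ is needed.*

In the language of couplings, Theorem 3 says that an optimal Hamming coupling of two pinnings can be chosen so that all disagreements are connected to $S$ through disagreements. For a Markov chain started from two states, this is provided by Griffeath's maximal coupling [19]. Disagreement percolation [12] gives connected couplings on any graph, but they need not be optimal.

### C. Sharp thresholds

The Ising model has $\mathcal X=\{\pm1\}$, $\psi(a,a')=e^{\beta aa'}$ and a uniform external field. The hard-core model gives weight $\lambda^{|A|}$ to each independent set $A$. Its uniqueness threshold on the $\Delta$-regular tree is $\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

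**Corollary 1.** *On graphs of maximum degree $\Delta$, every set $S$ can be hidden perfectly, in expected polynomial time and with $O(|S|)$ expected erasures, in each of the following models with fixed rational factors:*

1. *the Ising model with $(\Delta-1)\tanh|\beta|<1$;*
2. *the hard-core model with $\lambda<\lambda_c$;*
3. *uniform proper colorings with $q\ge11\Delta/6$.*

*For the zero-field Ising model with $(\Delta-1)\tanh|\beta|\ge1$, and for the hard-core model with $\lambda>\lambda_c$, the cost $D^*(\{v\})$ is unbounded over these graphs.*

*Proof.* Coupling independence with a constant independent of $N$ is proved for the first two models in [7], using the influence bounds of [20], and for the third in [8, Section 5]. Theorem 2 then applies.

For the converse, take the zero-field Ising model on the $\Delta$-regular tree of depth $n$, and hide the root. By (4), a vertex at depth $k$ is erased with probability at least $\tanh^k|\beta|$. The distortion is therefore at least $n$.

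In the hard-core model, pinning amounts to deleting vertices. A uniform bound on $D^*(\{v\})$ would thus bound $C$. Lemma 2 below would then give uniqueness on the $\Delta$-regular tree, which fails for $\lambda>\lambda_c$. ∎

## V. Proof of Theorems

### A. Proof of Theorem 1

Throughout, constants depend only on $\Delta,q,b,C$, and $R=\lceil8C\rceil$. For adjacent pinnings, define the *influence*
$$F_j(\sigma,\sigma')=\|\mu_j^\sigma-\mu_j^{\sigma'}\|,$$
with $F_j=0$ if $j$ is pinned.

The proof has two parts. Lemmas 1–4 bound the total influence of a set $Z$ when every target $j$ may choose its own worst value of $X_Z$. Lemma 5 turns that bound into a bound on the distortion. The first two lemmas adapt known arguments and are proved in Appendix A.

**Lemma 1.** *Let $\sigma,\sigma'$ be adjacent with source $v$. There is a radius $r\in\{1,\dots,R\}$ with the following property. Let $\Gamma$ be the set of free vertices at distance $r$ from $v$. There are coefficients $m(\zeta,\zeta')\ge0$ on the adjacent pairs in $\mathcal X^\Gamma$, with sum at most $1/8$, such that*
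$$\Big\|\sum_\xi\big(\mu^\sigma_\Gamma(\xi)-\mu_\Gamma^{\sigma'}(\xi)\big)f(\xi)\Big\|\le\sum_{\zeta,\zeta'}m(\zeta,\zeta')\,\|f(\zeta)-f(\zeta')\| \tag{6}$$
*for every map $f$ from $\mathcal X^\Gamma$ to distributions on $\mathcal X$. Consequently, for all $j$,*
$$F_j(\sigma,\sigma')\le\mathbf 1\{d(v,j)\le R\}+\sum_{\zeta,\zeta'}m(\zeta,\zeta')\,F_j(\sigma\cup\zeta,\sigma\cup\zeta'). \tag{7}$$

**Lemma 2.** *There is a function $\delta(r)\to0$, depending only on $\Delta,b,C$, with the following property. Let $\sigma,\sigma'$ be any two pinnings, and let $A$ be free in both. Suppose that they have the same restriction to $B_r(j)$ for every $j\in A$. Then*
$$\|\mu_A^\sigma-\mu_A^{\sigma'}\|\le|A|\,\delta(r). \tag{8}$$
*If also $\delta(r)<b$, then for every $\xi\in\mathcal X^A$,*
$$\mu_A^\sigma(\xi)\le(1+\delta(r)/b)^{|A|}\,\mu_A^{\sigma'}(\xi). \tag{9}$$

The decay of $\delta(r)$ may be far slower than the growth of spheres, so we cannot sum (8) over all targets. We use it instead to make the coefficients in (7) local.

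**Lemma 3.** *There is a constant $R_1>R$ such that (7) holds with coefficients of sum at most $1/4$, where the radius and the coefficients depend on $(\sigma,\sigma')$ only through their restrictions to $B_{R_1}(v)$.*

*Proof.* Let $\bar\sigma,\bar\sigma'$ agree with $\sigma,\sigma'$ on $B_{R_1}(v)$ and pin every vertex outside this ball to one fixed letter. Take $r$, $\Gamma$ and $m$ from Lemma 1 applied to $(\bar\sigma,\bar\sigma')$. By (8), both $\|\mu_\Gamma^\sigma-\mu_\Gamma^{\bar\sigma}\|$ and $\|\mu_\Gamma^{\sigma'}-\mu_\Gamma^{\bar\sigma'}\|$ are at most $\epsilon_1=\Delta^R\delta(R_1-R)$.

Let $j$ be free with $d(v,j)>R$. By the Markov property we may put $f(\xi)=\mu_j^{\sigma\cup\xi}=\mu_j^{\sigma'\cup\xi}$. The triangle inequality and (6) for $(\bar\sigma,\bar\sigma')$ give
$$F_j(\sigma,\sigma')\le\sum_{\zeta,\zeta'}m(\zeta,\zeta')\|f(\zeta)-f(\zeta')\|+2\epsilon_1\max_{\xi,\xi'}\|f(\xi)-f(\xi')\|.$$
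The maximum is at most the sum of $\|f(\zeta)-f(\zeta')\|$ over all adjacent pairs. So (7) holds with coefficients $m+2\epsilon_1$. There are at most $q^{2\Delta^R}$ pairs, and we choose $R_1$ so that $2\epsilon_1q^{2\Delta^R}\le1/8$. ∎

We now iterate (7) with these local coefficients. Fix the domain of $\sigma$ and the source $v$. A *trace* $\theta$ of length $|\theta|=n$ lists a radius and a pair $(\zeta,\zeta')$ for each of $n$ successive applications of (7). It determines the successive sources $v=u_0,u_1,\dots,u_n$, and we write $u_\theta=u_n$. Note that $d(v,u_\theta)\le nR$.

The set of traces does not depend on the letters of $\sigma$ and $\sigma'$. Let $M_\theta(\sigma,\sigma')$ be the product of the coefficients along $\theta$, taken to be zero if $\theta$ uses a radius other than the one chosen by Lemma 3. For all $n$ and $n_0$,
$$\sum_{|\theta|=n}M_\theta(\sigma,\sigma')\le4^{-n}, \tag{10}$$
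$$F_j(\sigma,\sigma')\le\sum_{|\theta|<n_0}M_\theta(\sigma,\sigma')\,\mathbf 1\{d(u_\theta,j)\le R\}+4^{-n_0}. \tag{11}$$
By Lemma 3, $M_\theta$ depends only on the letters in $\bigcup_{k<|\theta|}B_{R_1}(u_k)$. This set is determined by $\theta$ and has at most $J|\theta|$ vertices, where $J=\Delta^{R_1+1}$.

Call a weight $w:V\to[1,N+1]$ *slow* if $w_u\le2^{d(u,u')/R}\,w_{u'}$ for all $u,u'$.

**Lemma 4.** *There is a constant $K_1$ such that the following holds. Let $\rho$ be a pinning, let $Z$ be a nonempty set of free vertices, and let $z_0\in\mathcal X^Z$. For the free vertices $j\notin Z$ there are numbers*
$$\bar F_j\ \ge\ \max_{z\in\mathcal X^Z}\|\mu_j^{\rho\cup z}-\mu_j^{\rho\cup z_0}\|$$
*such that $\sum_jw_j\bar F_j\le K_1\sum_{v\in Z}w_v$ for every slow weight $w$.*

*Proof.* Choose $R_2$ with $\delta(R_2)<b$ and $(1+\delta(R_2)/b)^J\le3/2$. Call $j$ *near* if $d(j,Z)\le R_2+1$, and *far* otherwise. Put $\bar F_j=1$ for near $j$. Since $w$ is slow,
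$$\sum_{j\text{ near}}w_j\le(2\Delta)^{R_2+2}\sum_{v\in Z}w_v. \tag{12}$$

Let $L=\{v_1,\dots,v_h\}$ be the set of free vertices at distance exactly $R_2+1$ from $Z$. Write $\mathbb E_z$ for the expectation over $\xi\sim\mu_L^{\rho\cup z}$. For far $j$ and $0\le i\le h$, define
$$H_i=\mathbb E_z\,\mu_j^{\rho\cup z_0\cup\xi_{\le i}}.$$
Then $H_0=\mu_j^{\rho\cup z_0}$. Also $H_h=\mu_j^{\rho\cup z}$, because $L$ and the vertices pinned by $\rho$ separate $j$ from $Z$.

Let $\sigma_{i,a}=\rho\cup z_0\cup\xi_{<i}\cup\{v_i\mapsto a\}$. Given $\xi_{<i}$, the contributions to $H_i$ and $H_{i-1}$ are two mixtures of the same $q$ distributions $\mu_j^{\sigma_{i,a}}$. Therefore
$$\|\mu_j^{\rho\cup z}-\mu_j^{\rho\cup z_0}\|\le\sum_{i=1}^h\sum_{a\ne a'}\mathbb E_z\,F_j(\sigma_{i,a},\sigma_{i,a'}). \tag{13}$$
The right side depends on $z$ only through the law of $\xi$.

Expand each term by (11). The function $M_\theta(\sigma_{i,a},\sigma_{i,a'})$ is nonnegative and depends on at most $J|\theta|$ coordinates of $\xi$. The pinnings $\rho\cup z$ and $\rho\cup z_0$ agree within distance $R_2$ of each of these coordinates. So (9) gives
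$$\mathbb E_z\,M_\theta\le(3/2)^{|\theta|}\;\mathbb E_{z_0}M_\theta\qquad\text{for every }z. \tag{14}$$
Letting $n_0\to\infty$, we may take
$$\bar F_j=\sum_{i}\sum_{a\ne a'}\sum_\theta(3/2)^{|\theta|}\;\mathbb E_{z_0}M_\theta(\sigma_{i,a},\sigma_{i,a'})\;\mathbf 1\{d(u_\theta,j)\le R\}, \tag{15}$$
which no longer involves $z$.

A trace of length $n$ starting at $v_i$ contributes to at most $\Delta^{R+1}$ targets, each of weight at most $2^{n+1}w_{v_i}$. By (10),
$$\sum_{j\text{ far}}w_j\bar F_j\le q^2\Delta^{R+1}\sum_iw_{v_i}\sum_{n\ge0}\Big(\frac32\Big)^n4^{-n}2^{n+1}=8q^2\Delta^{R+1}\sum_iw_{v_i}.$$
The vertices $v_i$ are near, so (12) gives the claim with $K_1=(1+8q^2\Delta^{R+1})(2\Delta)^{R_2+2}$. ∎

Next, consider any mechanism that erases $S$ and visits the other free vertices in random order, without looking at the future of the order. We generate the order by independent exponential clocks of rate one. At any moment, let $Z\supseteq S$ be the erased set, and let $\rho$ consist of $\tau$ and the released records. For an unvisited vertex $j$, let $e_j$ be the probability that $j$ is erased if it is visited next, given the clocks and outputs so far.

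**Lemma 5.** *Suppose that at every moment:*

*(a) $e_j=0$ if the component of $j$ among the unvisited vertices has no neighbor in $Z$;*

*(b) $\sum_jw_je_j\le\kappa\sum_{v\in Z}w_v$ for every slow weight $w$.*

*Then the distortion is at most $K_3|S|$, where $K_3$ depends only on $\Delta,R,\kappa$. If no record is public, the erased set is contained in a window of expected size at most $K_3|S|$ that is a function of the clocks and the output.*

*Proof.* Let $t_*=\ln(2\Delta^2)$, and let $U$ be the set of vertices still unvisited at time $t_*$. Each vertex that has a clock belongs to $U$ independently, with probability $1/(2\Delta^2)$. Let $c_u$ be the size of the component of $u$ in $U$, with $c_u=0$ for $u\notin U$. At most $\Delta^{2(k-1)}$ connected sets of size $k$ contain $u$, so $\mathbb P(c_u\ge k)\le2^{-k}$.

Let $Z_t$ be the erased set at time $t$. By (a), no erasure ever occurs in a component of $U$ that has no neighbor in $Z_{t_*}$. The set $Z_{t_*}$ is correlated with $U$, however, and could favor large components. To handle this, define
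$$\omega_v=\max_u\,2^{-d(u,v)/R}(1+c_u).$$
This weight is slow and is increasing in $U$. The total number of erasures is at most
$$\sum_{v\in Z_{t_*}}\Big(1+\sum_{u\sim v}c_u\Big)\le(1+2\Delta)\sum_{v\in Z_{t_*}}\omega_v. \tag{16}$$
For $y\ge1$ we have $\mathbb P(\omega_v>y)\le\sum_{k\ge0}\Delta^k\,2^{1-y2^{k/R}}$. Integrating over $y$ gives $\mathbb E\,\omega_v\le K_2$, where $K_2$ depends only on $\Delta$ and $R$.

For $t\le t_*$, let $\Phi(t)=\mathbb E\sum_{v\in Z_t}\omega_v$, so that $\Phi(0)\le K_2|S|$. Let $w_v(t)$ be the conditional mean of $\omega_v$ given the clocks and outputs up to time $t$. As an average of slow weights, $w(t)$ is slow.

Each unvisited $j$ is erased at rate $e_j(t)$. The additional information that $j$ is visited and erased at time $t$ removes $j$ from $U$ and leaves the law of the other remaining clocks unchanged. Given this information, the mean of $\omega_j$ is therefore at most $w_j(t)$. By (b),
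$$\begin{aligned}\Phi(t)&\le\Phi(0)+\int_0^t\mathbb E\sum_je_j(t')\,w_j(t')\,dt'\\&\le\Phi(0)+\kappa\int_0^t\mathbb E\sum_{v\in Z_{t'}}w_v(t')\,dt'=\Phi(0)+\kappa\int_0^t\Phi(t')\,dt'.\end{aligned}$$
Grönwall's inequality gives $\Phi(t_*)\le K_2(2\Delta^2)^\kappa|S|$. Together with (16), this bounds the distortion.

For the window, take $Z_{t_*}$ and all components of $U$ adjacent to it. For each $j$ erased at a time $t\le t_*$, add a shortest path from $j$ to the set erased before time $t$. The result is a window that contains all erasures.

The weight $w_j=\min\{2^{d(j,Z)/R},N+1\}$ is slow and equals $1$ on $Z$. It satisfies $d(j,Z)\le Rw_j$ whenever $e_j>0$. By (b), the paths have expected total length at most
$$R\kappa\int_0^{t_*}\mathbb E|Z_t|\,dt\le R\kappa t_*\Phi(t_*).$$
Both claims follow with $K_3=(1+2\Delta+R\kappa t_*)K_2(2\Delta^2)^\kappa$. ∎

*Proof of Theorem 1.* Privacy follows as in [2]. Suppose that the history so far has the same law for all $s$. By (5), the next output equals $a$ with probability $\min_{s'}p_{s'}(a)$, whatever the value of $s$. By induction, the law of $Y$ does not depend on $s$.

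The outputs so far were produced from $X_S$, the visited records and independent randomness. Given all of these, $X_j$ has law $\mu_j^{\rho\cup z}$ with $z=X_Z$. Each $p_s$ is therefore a mixture of the laws $\mu_j^{\rho\cup z}$, and
$$e_j=1-\sum_a\min_sp_s(a)\le\sum_a\max_z\big(\mu_j^{\rho\cup z_0}(a)-\mu_j^{\rho\cup z}(a)\big)\le q\bar F_j.$$
The middle expression vanishes in the situation of Lemma 5(a), by the Markov property. Lemma 4 gives (b) with $\kappa=qK_1$. Lemma 5 completes the proof. ∎

### B. Proof of Theorem 2

We use the following result of Chen, Feng, Guo, Zhang and Zou [8, Theorem 4 and Section 4]. Under the hypotheses of Theorem 2, a deterministic algorithm approximates $\mu_v^\sigma(a)$ within a factor $1\pm\epsilon$, for any pinning $\sigma$ of positive probability, in time polynomial in $N/\epsilon$.

Visit the vertices in random order, and let $(\rho,Z)$ be the state on reaching $j$. If the unvisited component of $j$ has no neighbor in $Z$, release $X_j$. Its conditional law does not depend on $X_Z$ in this case. Otherwise, carry out the following three steps, with $\eta=N^{-2}$.

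*Step 1: bound the influence.* Choose $z_0$ letter by letter, each time taking the first letter of positive conditional probability. If $j$ is near, put $\hat F_j=1$.

If $j$ is far, truncate (15) to traces of length less than $n_0=\lceil2\log_2N\rceil$. There are polynomially many such traces. Each factor of $M_\theta$ comes from an instance with boundedly many free vertices, and is found by a linear program of constant size. Since $M_\theta$ depends on $O(\log N)$ coordinates of $\xi$, its mean is a sum of polynomially many terms. We can therefore approximate the truncated sum from above, within a factor $2$, in polynomial time. Add $q^2N^{-3}$ to cover the remainders in (11), and call the result $\hat F_j$. By (11), (13) and (14),
$$\max_z\|\mu_j^{\rho\cup z}-\mu_j^{\rho\cup z_0}\|\le\hat F_j\le2\bar F_j+q^2N^{-3}.$$

*Step 2: fix the output probabilities.* Compute $\hat\mu(a)$ within $\eta$ of $\mu_j^{\rho\cup z_0}(a)$, and put
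$$g(a)=\max\{0,\ \hat\mu(a)-\hat F_j-2\eta\}.$$
These numbers are determined by $(\rho,Z,j)$. They satisfy $g(a)\le(1-\eta)\mu_j^{\rho\cup z}(a)$ for all $a$ and $z$.

*Step 3: decide.* With $a=X_j$ and $z=X_Z$, release $X_j$ with probability exactly $g(a)/\mu_j^{\rho\cup z}(a)$. The next lemma, proved in Appendix B, does this without computing the denominator.

**Lemma 6.** *Let $\sigma$ be a pinning of positive probability, let $\mu_j^\sigma(a)>0$, and let $g$ be a rational number with $0\le g\le(1-\eta)\mu_j^\sigma(a)$. A coin of bias exactly $g/\mu_j^\sigma(a)$ can be sampled in expected polynomial time.*

Given the history and $X_Z$, the output equals $a$ with probability exactly $g(a)$. By induction, the clocks and the output have the same joint law for all $s$. Approximation errors thus affect only the distortion.

Condition (a) of Lemma 5 holds by construction. For (b), we have $e_j\le q(\hat F_j+3\eta)$. Slow weights lie in $[1,N+1]$, so
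$$\sum_jw_je_j\le\big(2qK_1+2q(q^2+3)\big)\sum_{v\in Z}w_v.$$
Finally, erase the whole window provided by Lemma 5. It is a function of the clocks and the output, so privacy is preserved. Only the order and the set $U$ are needed from the clocks. They can be generated exactly by sampling $U$ and ordering its complement first and $U$ second, each uniformly. ∎

### C. Proof of Theorem 3

Let $s,s'$ be the two values of the secret. As in Section III, the given mechanism yields a coupling of $\mu^s$ and $\mu^{s'}$ that disagrees at each $j$ with probability at most $\mathbb P(Y_j=*)$. Among all couplings with this property, choose $\pi$ to minimize the expected size of the disagreement set. Subject to that, let it minimize the expected number of components of this set. It suffices to show that every component is adjacent to $S$, since erasing $S$ and the disagreement set is then the required mechanism.

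Suppose that some pair in the support of $\pi$ has a component $A$ that is not adjacent to $S$. Write configurations as $(u,y)$, with $u$ the part on $A$ and $y$ the rest. The offending pair is $\big((u_1,y_0),(u_2,y_0')\big)$, where $u_1$ and $u_2$ differ everywhere on $A$, and $y_0,y_0'$ agree on the outer boundary $\partial A$.

Let $\mathcal Y$ be the set of all $y$ that agree with $y_0$ on $\partial A$. By (2), there are functions $p,p',\nu$ such that
$$\mu^s(u,y)=\nu(u)p(y),\qquad\mu^{s'}(u,y)=\nu(u)p'(y)\qquad(y\in\mathcal Y),$$
and $\nu(u_1),\nu(u_2)>0$. For $i=1,2$, an *$i$-link* is a pair $\big((u_i,y),(u_i,y')\big)$ in the support of $\pi$ with $y,y'\in\mathcal Y$. Let $\mathcal B,\mathcal B'\subseteq\mathcal Y$ be the smallest sets such that:

- $y_0'\in\mathcal B'$;
- if a $1$-link has $y'\in\mathcal B'$, then its $y$ is in $\mathcal B$;
- if a $2$-link has $y\in\mathcal B$, then its $y'$ is in $\mathcal B'$.

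An *exit* is a pair in the support that is not a link and that either has second entry $(u_1,y')$ with $y'\in\mathcal B'$, or has first entry $(u_2,y)$ with $y\in\mathcal B$.

An exit exists. Otherwise, counting the mass of $1$-links gives $p'(\mathcal B')\le p(\mathcal B)$. Counting the mass of $2$-links gives $p(\mathcal B)<p'(\mathcal B')$, where the inequality is strict because the offending pair also sends mass to $(u_2,y_0')$. These inequalities contradict each other.

Take a shortest alternating chain of links from $y_0'$ to an exit. Move a small mass $\epsilon$ from each of the following pairs to a modified pair.

- In the offending pair, change $u_2$ to $u_1$ in the second entry.
- In each link of the chain, exchange $u_1$ and $u_2$ in both entries.
- In the exit, exchange $u_1$ and $u_2$ in the entry reached by the chain.

The changes to the marginals cancel along the chain, so the result is again a coupling. The offending pair loses $A$ from its disagreement set. The links keep their disagreement sets, and that of the exit changes only inside $A$. Hence no vertex becomes more likely to disagree.

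If the exit already had a disagreement in $A$, the expected size of the disagreement set has decreased. If it had none, then it had one on $\partial A$, because it is not a link. It now gains all of $A$, which joins an existing component. The expected size is then unchanged, and the expected number of components has decreased. Both cases contradict the choice of $\pi$. ∎

## VI. Discussion and Conclusion

On networks of bounded degree, the constant cost found in [1] for one private state becomes a constant cost per private user. Whether this holds can be decided by looking at single records, and the existing sequential mechanism achieves it once its order is randomized. In particular, every future proof of coupling independence for such a model also gives a perfectly private mechanism for it.

The constants obtained here are not practical. Our $K$ is triply exponential in $C$, and the exponent of the running time in Theorem 2 is large. We do not know whether $K$ can be polynomial in $C$. As in [1], the mechanisms also require the exact law of the data. Example 1 shows that some restriction on the dependence structure is necessary, and it would be useful to know whether composition survives on sparse random graphs, where a few users have very large degree.

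## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Take a coupling of $\mu^\sigma$ and $\mu^{\sigma'}$ that minimizes the expected Hamming distance, breaking ties by a fixed rule. By (3), this distance is at most $C$. Among the spheres of radii $1,\dots,R$ around $v$, take the first that carries at most $C/R\le1/8$ expected disagreements.

Let $(\xi,\xi')$ be the coupled values on $\Gamma$. Pass from $\xi$ to $\xi'$ by changing the differing coordinates one at a time, in a fixed order. Let $m(\zeta,\zeta')$ be the probability that this path uses the step $\zeta\to\zeta'$. The coefficients sum to the expected number of disagreements on $\Gamma$, and (6) is the triangle inequality.

For free $j$ with $d(v,j)>R$, apply (6) to $f(\xi)=\mu_j^{\sigma\cup\xi}=\mu_j^{\sigma'\cup\xi}$ to obtain (7). For all other $j$, (7) is trivial. ∎

*Proof of Lemma 2.* For adjacent pinnings with source $v$, we have
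$$\sum_{u:\,d(v,u)>nR}F_u\le C\,8^{-n}. \tag{17}$$
The case $n=0$ follows from (3). The induction step follows from (7), because each new source lies within distance $R$ of $v$.

Now let $\sigma$ be any pinning, let $j$ be free, and let $r\ge1$. Let $\sigma_0$ be the restriction of $\sigma$ to $B_r(j)$, and let $\Gamma$ be the set of free vertices at distance $r$ from $j$. By the Markov property,
$$\mu_j^\sigma=\sum_\xi\mu_\Gamma^\sigma(\xi)\,\mu_j^{\sigma_0\cup\xi}.$$
Fix $\xi$ with $\mu_\Gamma^\sigma(\xi)>0$. All factors within $\Gamma$, or between $\Gamma$ and a pinned vertex, are then positive. Permissiveness gives $\mu_\Gamma^{\sigma_0}(\xi)>0$.

We add the letters of $\xi$ to $\sigma_0$ one at a time. Let $\sigma_1$ be the current pinning, and suppose that $k$ vertices of $\Gamma$ remain. For each remaining $u$ we have $\mu_u^{\sigma_1}(\xi_u)\ge b$, so
$$\begin{aligned}b\,\|\mu_j^{\sigma_1\cup\xi_u}-\mu_j^{\sigma_1}\|&\le\|\mu^{\sigma_1}_{\{j,u\}}-\mu_j^{\sigma_1}\otimes\mu_u^{\sigma_1}\|\\&\le\sum_{c\ne c'}\mu_j^{\sigma_1}(c)\,\mu_j^{\sigma_1}(c')\,F_u\big(\sigma_1\cup\{j\mapsto c\},\,\sigma_1\cup\{j\mapsto c'\}\big).\end{aligned}$$
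By (17), the right side sums over $u$ to at most $C8^{-n}$, where $n=\lfloor(r-1)/R\rfloor$. Some remaining $u$ therefore moves the marginal at $j$ by at most $C8^{-n}/(bk)$, and we pin that vertex next.

Summing over $k\le\Delta^r$ and averaging over $\xi$ gives $\|\mu_j^\sigma-\mu_j^{\sigma_0}\|\le\delta(r)/2$, where
$$\delta(r)=\frac{2C}{b}\,(1+r\ln\Delta)\,8^{-\lfloor(r-1)/R\rfloor}.$$
The same bound holds for $\sigma'$, which proves (8) for $|A|=1$. Coupling the vertices of $A$ one at a time proves it in general.

For (9), assume that the left side is positive, and expand both sides by the chain rule. If $p\ge b$ is a factor on the left, the matching factor $p'$ on the right is at least $b-\delta(r)>0$. Hence $p'\ge b$, and $p\le p'+\delta(r)\le(1+\delta(r)/b)\,p'$. ∎

## Appendix B: Proof of Lemma 6

Write $\mu_j^\sigma(a)=Q_a/Q$. Here $Q$ is the total weight of the configurations of the free vertices, and $Q_a$ is the total weight of those with $x_j=a$. Put $\epsilon=\eta/5$.

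Sample a configuration one vertex at a time, using normalized approximate marginals with relative error $\epsilon/(4N)$. The probability of the sampled configuration is known exactly, and the sampler has the same support as $\mu^\sigma$. The weight of the configuration divided by this probability is an estimator $\hat Q$ with mean exactly $Q$, and it always lies in $[(1-\epsilon)Q,(1+\epsilon)Q]$. In the same way we obtain independent estimators $\hat Q_a^{(0)},\hat Q_a^{(1)},\dots$ of $Q_a$.

Put $h=\hat Q_a^{(0)}(1+\epsilon)/(1-\epsilon)$. Then $Q_a$ and all the $\hat Q_a^{(i)}$ lie in $[(1-4\epsilon)h,h]$. Draw an independent integer $n$ with $\mathbb P(n=k)=(1-4\epsilon)(4\epsilon)^k$ for $k\ge0$, and set
$$T=\frac{g\,\hat Q}{(1-4\epsilon)h}\prod_{i=1}^n\frac{1-\hat Q_a^{(i)}/h}{4\epsilon}.$$
Every factor in the product lies in $[0,1]$, so
$$0\le T\le\frac{(1-5\epsilon)(1+\epsilon)}{1-4\epsilon}\le1.$$
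Moreover,
$$\mathbb E[T\mid h]=\frac{gQ}{h}\sum_{k\ge0}\Big(1-\frac{Q_a}{h}\Big)^k=\frac{gQ}{Q_a}.$$
A coin with the rational bias $T$ therefore has overall bias exactly $g/\mu_j^\sigma(a)$. The integer $n$ has a geometric tail, and rational probabilities can be sampled from fair bits in expected polynomial time. ∎
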